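\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{a4wide}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\PoS}{\mathrm{PoS}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\theta}{\vartheta}
\newcommand{\claimend}{\hfill$\checkmark$\par}

\begin{document}

\title{Best and Worst Nash Equilibria in Traffic Networks\\
  with Multiple Populations and Prescribed Routes}
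\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \noindent Finitely many populations share a network, each with its
  own costs and a prescribed list of routes. Roads have arbitrary free
  flow costs, lengths and capacities. Their congestion laws come from
  a given family of finite, $C^1$, weakly increasing maps, in which
  every population can congest itself. For each such family we
  determine exactly, for all populations jointly, how inefficient the
  worst and the best Nash equilibrium can be. With two populations the
  answer is a dichotomy. If all the laws have potentials with common
  weights, minimizing the potential gives the best possible guarantee.
  Otherwise, however small the asymmetry, the price of stability of
  the family equals its price of anarchy. We also obtain the exact
  range of Braess paradox in this model, and a minimax theorem that
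  selects the weights with which to add up unrelated costs.
\end{abstract}

\section{Introduction}

How much is lost when drivers choose their routes selfishly? For a
single population, all Nash equilibria have the same cost, and the
worst ratio between this cost and the optimal one can be read off the
cost functions, with no reference to the network~\cite{R03,RT02,RT04}.

Colombo, Giuzzi and Marcellini~\cite{CGM} study several populations
whose costs on a road depend on the flow of each population. They
leave open the comparison between equilibria and optima in that
setting. Two difficulties arise. First, the costs may be measured in
unrelated units, so there is no canonical social cost. Second,
equilibria need not be unique. One must then distinguish the
\emph{price of anarchy}, which refers to the worst equilibrium, from
the \emph{price of stability}~\cite{ADKTWR,CSS04}, which refers to the
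best one. The latter measures what a planner can guarantee by
recommending routes that nobody wishes to leave.

We solve this problem for any number of populations and any family of
finite, $C^1$, weakly increasing congestion laws in which each
population can congest itself. Free flow costs, lengths and capacities
are arbitrary, and the lists of routes are part of the data. To avoid
choosing a social cost, we describe all the pairs of cost
\emph{vectors} that can separate an equilibrium, or all equilibria,
from another state of the same network (Theorem~\ref{thm:main}). Both
prices then follow, for every continuous, monotone and homogeneous
social cost.

The main consequence concerns the best equilibrium. For two
populations, call the family \emph{reciprocal} if, in suitable units,
the marginal harm done by the first population to the second always
equals that done by the second to the first. The games then have a
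potential, in general not convex, and we show that no rule for
selecting equilibria has a better guarantee than minimizing it. If the
family is not reciprocal, \emph{the best equilibrium has no better
  guarantee than the worst one} (Theorem~\ref{thm:equal}). It makes no
difference how slightly reciprocity fails. For example, for any
$a\ge\sqrt2$ there is a linear law whose price of stability is below
$2$, and becomes exactly $a^2$ once an arbitrarily close second law is
also allowed. With more populations, the same alternative holds
separately in each group of mutually interacting populations.

Two further results come with this description. The loss of the best
equilibrium can always be realized as a Braess paradox~\cite{Braess}.
Moreover, the largest factor by which all populations can gain at once
equals the smallest price associated with a weighted sum of their
costs (Theorem~\ref{thm:minimax}).

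Earlier efficiency bounds for several populations mostly concern the
worst equilibrium, the total cost and particular families: symmetric
or monotone cost maps in~\cite{ChauSim,CSS08,Perakis}, affine costs
with a potential in~\cite{FKBJ}, classes of polynomials
in~\cite{KapoorShin}, mixed human and autonomous traffic
in~\cite{LCP}. The link between symmetry and potentials is classical,
see~\cite{Dafermos,FKBJ}. The dependence of the price of anarchy on
the units of cost is discussed in~\cite{Shilov}. The closest results
on the best equilibrium are for atomic games. There, the price of
stability is known exactly for unweighted polynomial
costs~\cite{CG}, is exponential in the degree for weighted
players~\cite{CGGS}, and matches the price of anarchy under the taxes
that minimize the latter~\cite{CPM21}. In the present setting the
number of populations is fixed and flows split continuously, so a
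lower bound has to exclude all fractional equilibria as well. We know
of no earlier determination of the price of stability for general
families of multi-population costs.

Our treatment of the worst equilibrium follows the duality approach to
tight bounds of~\cite{CPM19,R15}. The best equilibrium needs two
different constructions. With a potential, we chain many copies of a
bad network and use a shift argument, an idea borrowed from spatial
coupling in coding theory~\cite{YJNP}. Without a potential, we build
amplifiers out of roads, in the spirit of the game gadgets
of~\cite{DGP}. They drive a controller that holds $L$ copies of a
network at a bad equilibrium, at a cost of order only $\log L$.

Section~\ref{sec:frame} contains the model and the statements, and
Section~\ref{sec:cases} applies them to three families. The proofs are
in Section~\ref{sec:proofs}, except for the lemma behind the
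amplifiers, which is proved in the Appendix.

\section{Formal Framework and Main Results}
\label{sec:frame}

The number $k\ge1$ of populations is fixed. We write
$\R_+=[0,+\infty)$, $\one=(1,\dots,1)$, $e_p$ for the coordinate
vectors, $\circ$ for the componentwise product and $S^n$ for the
simplex of probability vectors in $\R^n$. Inequalities between
vectors, strict or not, hold in every component.

A \emph{network} consists of roads $r_1,\dots,r_N$, which are the arcs
of a directed acyclic graph, of their costs
$c_h\colon\R_+^k\to\R_+^k$, and of a list of $n_p\ge1$ routes for each
population $p$. The routes of $p$ join its origin to its destination
and are encoded by the $N\times n_p$ incidence matrix $\Gamma^p$. The
list need not contain all paths. Each population has mass $1$. A
\emph{state} is a point
$\theta=(\theta^1,\dots,\theta^k)\in\prod_pS^{n_p}$. The load of $p$
on $r_h$, the cost of its $i$-th route and its mean cost are
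\[
  \eta_{hp}(\theta)=(\Gamma^p\theta^p)_h,\qquad
  T^p_i(\theta)=\sum_h\Gamma^p_{hi}\,c_{hp}(\eta_h(\theta)),\qquad
  C_p(\theta)=\sum_h\eta_{hp}(\theta)\,c_{hp}(\eta_h(\theta)).
\]
A state $\theta^*$ is a \emph{Nash equilibrium} if each population
uses only its cheapest routes. Equivalently,
\begin{equation}
  \label{eq:VI}
  \sum_h\bigl(\eta_{hp}(\theta)-\eta_{hp}(\theta^*)\bigr)\,
  c_{hp}(\eta_h(\theta^*))\ge0
  \qquad\text{for all $p$ and all $\theta$.}
\end{equation}
When the costs are continuous, equilibria exist by Brouwer's theorem,
see~\cite{CGM,Smith}.

Throughout, $\cL$ is a family of \emph{congestion laws} such that:
\begin{enumerate}[label={\bf(L\arabic*)}]
\item\label{L1} Each $\tau\in\cL$ belongs to $C^1(\R_+^k;\R_+^k)$, is
  weakly increasing in each variable, and satisfies $\tau(0)=0$.
\item\label{L2} For each $p$ there are $\tau\in\cL$ and $t>0$ with
  $\tau_p(t\,e_p)>0$.
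\end{enumerate}
A cost is \emph{admissible} if it has the form
\[
  c(\eta)=b+\lambda\,\tau(\eta/\mu),\qquad
  \tau\in\cL,\quad b\in\R^k_+,\quad\lambda\ge0,\quad\mu>0 .
\]
Here $b$ is the free flow cost, $\lambda$ the length and $\mu$ the
capacity. All networks below have admissible costs.

\begin{definition}
  A pair $(U,V)\in\R^k\times\R^k$ belongs to
  \begin{itemize}
  \item the \emph{anarchy region} $\cA$, if some network has a Nash
    equilibrium with $C>U$ and a state with $C<V$;
  \item the \emph{stability region} $\cS$, if in some network all Nash
    equilibria have $C>U$ and some state has $C<V$;
  \item the \emph{Braess region} $\cB$, if in some network all Nash
    equilibria have $C>U$ and, after closing suitable roads while
    leaving a route to each population, all Nash equilibria have
    $C<V$.
  \end{itemize}
\end{definition}

Clearly $\cB\subseteq\cS\subseteq\cA$. These definitions never compare
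the costs of different populations.

For $q\ne p$, write $q\to p$ if $\partial_q\tau_p(\eta)>0$ for some
$\tau\in\cL$ and some $\eta$. The strongly connected components of
this directed graph on $\{1,\dots,k\}$ are called \emph{blocks}.

\begin{definition}
  A block $B$ is \emph{reciprocal} if there are weights $w_p>0$,
  $p\in B$, such that
  \begin{equation}
    \label{eq:rec}
    w_p\,\partial_q\tau_p(\eta)=w_q\,\partial_p\tau_q(\eta)
    \qquad\text{for all $p,q\in B$, $\tau\in\cL$, $\eta\in\R_+^k$.}
  \end{equation}
\end{definition}

The weights are then unique up to a common factor. The three regions
will be described by the following objects, which involve no network.

\begin{definition}
  A \emph{test} is a finite list of triples $(c_j,x_j,y_j)$, with
  $c_j$ admissible and $x_j,y_j\in\R^k_+$. For $u\in[0,1]^k$ we set
  \begin{gather*}
    X_p=\sum_jx_{jp}\,c_{jp}(x_j),\qquad
    Y_p=\sum_jy_{jp}\,c_{jp}(y_j),\\
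    F_p(u)=\sum_j(y_{jp}-x_{jp})\,
    c_{jp}\bigl(x_j+u\circ(y_j-x_j)\bigr).
  \end{gather*}
\end{definition}

We identify $[0,1]^B$ with the face of $[0,1]^k$ on which the
coordinates outside $B$ vanish. If $B$ is reciprocal,
then~\eqref{eq:rec} gives a unique function $\Phi_B$ on $[0,1]^B$ with
\[
  \Phi_B(0)=0,\qquad\partial_p\Phi_B=w_pF_p\quad\text{for }p\in B .
\]
Two conditions on a test are relevant:
\begin{enumerate}[label={\bf(T\arabic*)}]
\item\label{T1} $F(0)\ge0$.
\item\label{T2} $\Phi_B\ge0$ on $[0,1]^B$ for every reciprocal block
  $B$.
\end{enumerate}

\begin{theorem}
  \label{thm:main}
  Let~\ref{L1} and~\ref{L2} hold.
  \begin{enumerate}[label=(\roman*)]
  \item $(U,V)\in\cA$ if and only if some test with $X>U$ and $Y<V$
    satisfies~\ref{T1}. The network can then be chosen so that the
    routes of each population are pairwise disjoint.
  \item $(U,V)\in\cS$ if and only if some test with $X>U$ and $Y<V$
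    satisfies~\ref{T1} and~\ref{T2}.
  \item $\cB=\cS$.
  \end{enumerate}
\end{theorem}

Thus a block that is not reciprocal imposes no condition on the best
equilibrium beyond those met by every equilibrium.

\begin{theorem}
  \label{thm:equal}
  Let~\ref{L1} and~\ref{L2} hold. If no block with at least two
  populations is reciprocal, then $\cB=\cS=\cA$. In particular, for
  $k=2$ these equalities hold whenever there are no $w_1,w_2>0$ such
  that $w_1\,\partial_2\tau_1\equiv w_2\,\partial_1\tau_2$ for all
  $\tau\in\cL$.
\end{theorem}

We now pass from regions to numbers. A \emph{social cost} is a
continuous, weakly increasing map $W\colon\R^k_+\to\R_+$, positively
homogeneous of degree $1$, with $W(\one)>0$. Weighted sums, the
maximum and the geometric mean are examples. Consider the inequality
\begin{equation}
  \label{eq:price}
  W(C(\theta^*))\le\rho\,W(C(\theta))\qquad\text{for all states }\theta .
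\end{equation}
The price of anarchy $\PoA_W$ of $\cL$ is the infimum of the $\rho$
for which~\eqref{eq:price} holds at every equilibrium $\theta^*$ of
every network. The price of stability $\PoS_W$ is the infimum of the
$\rho$ for which every network has an equilibrium
satisfying~\eqref{eq:price}. Both may be $+\infty$. The largest
factors by which all populations can gain simultaneously are
\[
  \rho_\cA=\sup\{\rho\colon(\rho V,V)\in\cA\text{ for some }V\},\qquad
  \rho_\cS=\sup\{\rho\colon(\rho V,V)\in\cS\text{ for some }V\}.
\]
They do not depend on the units in which each population measures its
cost.

\begin{theorem}
  \label{thm:minimax}
  Let~\ref{L1} and~\ref{L2} hold. Then $\cA$ and $\cS$ are open convex
  cones and, for every social cost $W$,
  \begin{equation}
    \label{eq:sup}
    \PoA_W=\sup_{(U,V)\in\cA,\;U\ge0}\frac{W(U)}{W(V)},\qquad
    \PoS_W=\sup_{(U,V)\in\cS,\;U\ge0}\frac{W(U)}{W(V)} .
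  \end{equation}
  Moreover, $\rho_\cA=\min_W\PoA_W$ and $\rho_\cS=\min_W\PoS_W$. Each
  minimum is attained at a weighted sum $W(C)=\omega\cdot C$ with
  $\omega\in\R^k_+\setminus\{0\}$.
\end{theorem}

Under the hypothesis of Theorem~\ref{thm:equal}, we therefore have
$\PoS_W=\PoA_W$ for every $W$.

\section{Specific Cases}
\label{sec:cases}

In this section $k=2$. The upper bounds are proved for $W=C_1+C_2$ and
the lower bounds for $\rho_\cA$ or $\rho_\cS$. By
Theorem~\ref{thm:minimax}, each value found below is then also the
corresponding price for the total cost.

\subsection{Two Nearly Equal Linear Laws}

\begin{proposition}
  \label{prop:linear}
  Let $a\ge\sqrt2$, $1\le a'<a$ and
  \[
    \tau(\eta)=(\eta_1+a\eta_2,\;a\eta_1+\eta_2),\qquad
    \tau'(\eta)=(\eta_1+a'\eta_2,\;a\eta_1+\eta_2).
  \]
  If $\cL=\{\tau\}$, then $\rho_\cS=1+\sqrt{1-a^{-2}}$ and
  $\rho_\cA=a^2$. If $\cL=\{\tau,\tau'\}$, then
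  $\rho_\cS=\rho_\cA=a^2$.
\end{proposition}

\begin{proof}
  In a test, write $c_j(\eta)=b_j+A_j\eta$ and set
  \[
    P=\sum_jb_j\cdot x_j,\quad Q=\sum_jx_j\cdot A_jx_j,\quad
    P'=\sum_jb_j\cdot y_j,\quad Q'=\sum_jy_j\cdot A_jy_j .
  \]
  Then $X_1+X_2=P+Q$ and $Y_1+Y_2=P'+Q'$. Each $A_j$ is a nonnegative
  multiple of a matrix with entries in $[1,a]$, so
  $(y\cdot A_jx)^2\le a^2(x\cdot A_jx)(y\cdot A_jy)$ for $x,y\ge0$.
  Hence~\ref{T1} and the Cauchy--Schwarz inequality give
  \begin{equation}
    \label{eq:lin}
    P+Q\le P'+a\sqrt{QQ'} .
  \end{equation}
  Since $2a\sqrt{QQ'}\le Q+a^2Q'$, we get
  $P+Q\le2P'+a^2Q'\le a^2(P'+Q')$. Conversely, for $0<t\le1/a$ the
  test
  \[
    (\tau,e_1,te_2),\qquad(\tau,e_2,te_1),\qquad((1-at)\one,0,\one)
  \]
  has $X=\one$, $Y=(1-at+t^2)\one$ and $F(0)=0$. The choice $t=1/a$
  shows that $\rho_\cA=a^2$ for both families. The second family is
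  not reciprocal, so Theorem~\ref{thm:equal} applies to it.

  For the first family, $w=\one$. Let $t=a-\sqrt{a^2-1}$, so that
  $1+t^2=2at$ and $t\le1/a\le a/2$. The test above has $Y=at\,\one$
  and $\Phi(u)=at\,(u_1-u_2)^2\ge0$. Hence
  $\rho_\cS\ge1/(at)=1+\sqrt{1-a^{-2}}$. Now take any test
  satisfying~\ref{T1} and~\ref{T2}. The inequality $\Phi(\one)\ge0$
  reads $P+Q/2\le P'+Q'/2$. If $Q'\ge t^2Q$, it gives
  $P'+Q'\ge P+atQ$. If instead $Q'=s^2Q$ with $0\le s<t$,
  then~\eqref{eq:lin} gives $P'+Q'\ge P+(1-as+s^2)Q\ge P+atQ$. As
  $at\le1$, in both cases $P'+Q'\ge at\,(P+Q)$.
\end{proof}

\subsection{Polynomial Potentials and One Law for Trucks and Cars}

Let $d\ge1$, and let $\cL$ consist of the gradients of all polynomials
with nonnegative coefficients whose monomials have degrees between $2$
and $d+1$. Proposition~\ref{prop:linear} shows that
$\rho_\cA=+\infty$. On the other hand, $\rho_\cS=d+1$.

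The upper bound is the usual potential argument. Each admissible $c$
is the gradient of a polynomial $\phi$ with
$\phi(x)\le x\cdot c(x)\le(d+1)\phi(x)$, so $\Phi(\one)\ge0$ implies
$X_1+X_2\le(d+1)(Y_1+Y_2)$. For the lower bound, put
$\chi(\eta)=(\eta_2,\eta_1)$ and use the test
\[
  \bigl((\eta_1^d,\eta_2^d),\one,0\bigr),\qquad
  \bigl(\tfrac1{d+1}\one,0,\one\bigr),\qquad
  (\chi,e_1,e_2),\qquad(\chi,e_2,e_1).
\]
It has $X=\one$, $Y=\one/(d+1)$ and, since $1-(1-u_p)^d\le d\,u_p$,
\[
  \Phi(u)=(u_1-u_2)^2+\sum_{p=1}^2(1-u_p)
  \Bigl(u_p-\frac{1-(1-u_p)^d}{d+1}\Bigr)\ge0 .
\]
This also gives $F(0)=\nabla\Phi(0)\ge0$.

Now add to $\cL$ any one law that is not a gradient, such as the law
$(40\eta_1,\,8\eta_1+20\eta_2)$ used for trucks and cars
in~\cite[\S\,3.3.1]{CGM}. By Theorem~\ref{thm:equal}, $\rho_\cS$ jumps
from $d+1$ to $+\infty$.

\subsection{A Common Travel Time}

The same effect occurs when both populations experience the same
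delay. For $\kappa>1$ and $d\ge1$, let
\[
  \tau(\eta)=(\eta_1+\kappa\eta_2)^d\,\one,\qquad
  \tau'(\eta)=(\kappa\eta_1+\eta_2)^d\,\one .
\]
Such laws describe human driven and autonomous vehicles whose headways
depend on the road. For fixed $d$, their price of anarchy is of order
$\kappa^d$, see~\cite{LCP}. On two parallel roads with costs $\tau$
and $\tau'$, the two ways of separating the populations cost
$\kappa^d\one$ and $\one$. Both are equilibria, so this network
suggests that the loss is only a failure of coordination.

In general it is not. The family $\{\tau,\tau'\}$ is not reciprocal,
so $\rho_\cS=\rho_\cA\ge\kappa^d$. For every $\rho<\kappa^d$ there is
thus a network in which closing some roads lowers the costs of both
populations by a factor greater than $\rho$, whichever equilibria are
reached before and after. The free flow costs can also be taken equal
for the two populations, by moving them to the private roads of
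Remark~\ref{rem:draw}.

\section{Proofs and Further Remarks}
\label{sec:proofs}

\begin{remark}
  \label{rem:draw}
  To define a network, it suffices to give the roads, their costs, and
  the set of roads on each route.
\end{remark}

Indeed, draw the roads as vertex disjoint arcs and order them. Let
each route go from its population's origin through its roads, in this
order, to its population's destination, along private connecting roads
of zero cost. The graph is acyclic and the costs are unchanged. Every
route has a road of its own, so condition $(\Gamma)$ of~\cite{CGM}
holds.

We order the blocks so that the costs of a block depend only on its
own loads and on those of earlier blocks. The first lemma gives the
necessity of the conditions in Theorem~\ref{thm:main}.

\begin{lemma}
  \label{lem:nec}
  For any Nash equilibrium $\theta^*$ and any state $\theta$, the test
  $\bigl(c_h,\eta_h(\theta^*),\eta_h(\theta)\bigr)_h$ has
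  $X=C(\theta^*)$, $Y=C(\theta)$ and satisfies~\ref{T1}. Every network
  has a Nash equilibrium $\theta^*$ for which this test also
  satisfies~\ref{T2}, for all $\theta$.
\end{lemma}

\begin{proof}
  The first statement is~\eqref{eq:VI}. For the second, define
  $\theta^*$ block by block, keeping the earlier blocks fixed. If $B$
  is not reciprocal, take any equilibrium of the populations in $B$.
  If $B$ is reciprocal, then $(w_pc_{hp})_{p\in B}$ is the gradient of
  a function $\phi_h$ of the loads of $B$. Take a global minimizer of
  $\Psi=\sum_h\phi_h$ over the states of $B$. Its first order
  conditions are~\eqref{eq:VI} for $p\in B$. Later blocks do not
  affect $B$, so $\theta^*$ is a Nash equilibrium.

  For $B$ reciprocal and $u\in[0,1]^B$, let $\theta^u$ be the state
  with components $(1-u_p)\theta^{*p}+u_p\theta^p$. The functions
  $\Phi_B(u)$ and $\Psi(\theta^u)-\Psi(\theta^*)$ vanish at $0$ and
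  have the same gradient. Hence they coincide, and $\Phi_B\ge0$.
\end{proof}

In the converse direction we may assume some slack. Appending the
triple $(\epsilon\one,0,\one)$ to a test leaves $X$ unchanged, adds
$\epsilon\one$ to $Y$ and to $F$, and adds $\epsilon\,w\cdot u$ to
$\Phi_B$. For small $\epsilon>0$ the inequality $Y<V$ is preserved,
while~\ref{T1} and~\ref{T2} become, respectively,
\begin{equation}
  \label{eq:slack}
  F(0)\ge\epsilon\one,\qquad\qquad\Phi_B(u)\ge\epsilon\,w\cdot u .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
  Necessity follows from Lemma~\ref{lem:nec}. Conversely, take a test
  with $X>U$, $Y<V$ and $F(0)>0$. After a small change of the $x_j$
  and of the free flow costs, all $x_{jp}$ and $c_{jp}(x_j)$ are
  positive rationals. Choose $\mu>0$ so that all the numbers
  $n_{jp}=c_{jp}(x_j)/(\mu X_p)$ are integers, and let $M$ be a common
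  multiple of them.

  For each $j$ take $M$ roads with cost $(\mu M)^{-1}c_j(\cdot/\mu)$.
  For each $p$, partition these roads into $n_{jp}$ routes of
  $M/n_{jp}$ roads, and put flow $\mu x_{jp}$ on each such route. The
  total flow of $p$ is $\sum_jn_{jp}\mu x_{jp}=1$, and each of its
  routes costs $c_{jp}(x_j)/(\mu n_{jp})=X_p$. This is an equilibrium
  with $C=X$.

  The flows $\mu y_{jp}$ have total $1+F_p(0)/X_p\ge1$. Dividing them
  by this total gives a state. Since the costs are weakly increasing,
  it has $C\le Y$.
\end{proof}

For the best equilibrium, it is convenient to work in a more flexible
model. In a \emph{polytopal network}, population $p$ chooses a point
$z^p$ in a compact convex polytope $P_p$. There are finitely many
roads with admissible costs $c_h$. The load of $p$ on road $h$ is an
affine function $\ell_{hp}(z^p)$, nonnegative on $P_p$. Set
\[
  G_p(a,z)=\sum_h\ell_{hp}(a)\,c_{hp}(\ell_h(z)),\qquad
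  C_p(z)=G_p(z^p,z).
\]
The state $z$ is an equilibrium if each $z^p$ minimizes the affine
function $G_p(\cdot,z)$ on $P_p$. The next lemma shows that ordinary
networks can imitate polytopal ones.

\begin{lemma}
  \label{lem:reduce}
  If all equilibria of a polytopal network have $C>U$, and some state
  $\bar z$ has $C(\bar z)<V$, then $(U,V)\in\cB$.
\end{lemma}

\begin{proof}
  Replacing $\ell_h$ by $\ell_h/R$ and $c_h$ by $R\,c_h(R\,\cdot)$
  does not change $G_p$. We may therefore assume that all loads lie in
  $[0,1]$. Let $Z_p$ consist of $\bar z^p$ and the vertices of $P_p$.
  For each integer $n$ we build a network in which $p$ has the routes
  $(a,i)$, with $a\in Z_p$ and $1\le i\le n$. There are two kinds of
  roads.

  For each $h$, let $\Sigma_h$ be a random set of routes of all the
  populations, which contains the route $(a,i)$ of $p$ with
  probability $\ell_{hp}(a)$, independently for different routes. For
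  each nonempty set $\Sigma$ of routes, introduce a \emph{shared} road
  with cost $\mathbb P(\Sigma_h=\Sigma)\,c_h$, lying on exactly the
  routes in $\Sigma$. The resulting network is deterministic.

  Next, take $\tau$ and $t$ as in~\ref{L2} for population $p$. Give
  each route of $p$ a \emph{private} road with cost
  $\lambda_n\tau(\sqrt n\,\cdot)$. A flow $s$ pays
  $\psi_n(s)=\lambda_n\tau_p(\sqrt n\,s\,e_p)$ on it. Since
  $\tau(0)=0$, we can choose $\lambda_n\to+\infty$ so slowly that
  $\psi_n(1/n)\to0$. Note that $\psi_n(t/\sqrt n)\to+\infty$.

  Let $\theta$ be an equilibrium of the $n$-th network, and put
  $z^p=\sum_{a,i}\theta^p_{ai}\,a\in P_p$. All error terms below are
  uniform in $\theta$. The shared roads of any route cost at most
  $M=\sum_h\max_pc_{hp}(\one)$. For each $a$, some route $(a,i)$
  carries a flow of at most $1/n$. Hence used routes cost at most
  $M+o(1)$, which forces $\max\theta^p_{ai}=O(1/\sqrt n)$.

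  The total flow of population $q$ on the routes in $\Sigma_h$ has
  mean $\ell_{hq}(z^q)$ and variance at most
  $\sum_{a,i}(\theta^q_{ai})^2=o(1)$. By Chebyshev's inequality and
  the uniform continuity of $c_h$ on $[0,1]^k$,
  \[
    T^p_{ai}(\theta)=\psi_n(\theta^p_{ai})+G_p(a,z)+o(1).
  \]
  Now $C_p(\theta)$ is both the $\theta^p$-average and the minimum of
  these route costs. Using for each $a$ its least loaded route, we
  obtain
  \begin{equation}
    \label{eq:sandwich}
    G_p(z^p,z)-o(1)\le C_p(\theta)\le\min_{a\in Z_p}G_p(a,z)+o(1).
  \end{equation}
  Along any sequence of equilibria with $n\to\infty$ and $z\to z^*$,
  it follows that $z^*$ is an equilibrium of the polytopal network and
  that $C(\theta)\to C(z^*)>U$. By compactness, for large $n$ all
  equilibria have $C>U$.

  Finally, close the private roads of all routes $(a,i)$ with
  $a\ne\bar z^p$. Then $z=\bar z$ in every state, and the proof
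  of~\eqref{eq:sandwich} applies with $Z_p$ replaced by
  $\{\bar z^p\}$. All equilibria now have $C=C(\bar z)+o(1)<V$.
\end{proof}

We call the coordinates of $z^p$ \emph{variables}, and $p$ their
\emph{owner}. The \emph{price} of a variable $\zeta$ owned by $p$ is
\[
  f_\zeta(z)=\sum_h(\partial_\zeta\ell_{hp})\,c_{hp}(\ell_h(z)).
\]
Thus $z$ is an equilibrium if and only if
\begin{equation}
  \label{eq:VIprice}
  \sum_{\zeta\text{ owned by }p}f_\zeta(z)\,(a_\zeta-z_\zeta)\ge0
  \qquad\text{for all $p$ and all $a\in P_p$.}
\end{equation}
A variable that ranges freely in an interval is \emph{at rest} if it
is at the lower end whenever its price is positive, and at the upper
end whenever its price is negative. At an equilibrium, all such
variables are at rest.

\begin{definition}
  Fix a block $B$ and variables $z_1,\dots,z_n$ with owners in $B$. A
  \emph{device} on $[-R,R]^n$ consists of finitely many internal
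  variables, each owned in $B$ and ranging freely in a compact
  interval, and of finitely many roads with admissible costs. The load
  of each population on these roads is an affine function of the
  variables it owns, nonnegative on their whole range.

  An $n\times n$ matrix $A$, with these owners, is \emph{realizable}
  if for all $R,\epsilon>0$ there is a device whose roads put on each
  $z_i$ a price within $\epsilon$ of $(Az)_i$, whenever
  $z\in[-R,R]^n$ and all the internal variables are at rest.
\end{definition}

When a device is inserted in a polytopal network, its internal
variables occur on no other road. Populations outside $B$ have
constant loads on the device, so the prices of their variables are
unaffected. By compactness, the cost that any population pays on a
given device is bounded over all states.

\begin{lemma}
  \label{lem:realize}
  Let the block $B$ be not reciprocal. Assume that, for some test and
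  some $u$, the matrix $(\partial_qF_p(u))_{p,q\in B}$ has a negative
  principal minor. Then every square matrix with zero diagonal is
  realizable, for every choice of owners in $B$.
\end{lemma}

The proof is in the Appendix. We also use the following result of Gale
and Nikaido~\cite[Theorem~3]{GN}. Let $H$ be a differentiable map on a
closed rectangle, such that all principal minors of its Jacobian are
everywhere positive. Then $v\ge v'$ and $H(v)\le H(v')$ imply $v=v'$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and~(iii)]
  By Lemma~\ref{lem:nec}, every point of $\cS$ has a test as in~(ii).
  Since $\cB\subseteq\cS$, it remains to show that $(U,V)\in\cB$
  whenever a test has $X>U$, $Y<V$ and satisfies~\eqref{eq:slack}. We
  construct a polytopal network to which Lemma~\ref{lem:reduce}
  applies.

  Let $L=2^m$, and take $L$ \emph{copies} of the test. Copy $i$ has
  variables $u^i\in[0,1]^k$, where $p$ owns $u^i_p$. For each $j$ it
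  has a road with cost $c_j$ and load $x_j+u^i\circ(y_j-x_j)$. These
  roads put the price $F_p(u^i)$ on $u^i_p$. A copy costs $X$ when
  $u^i=0$ and $Y$ when $u^i=\one$.

  For each block $B$ we add constraints and variables for the
  populations in $B$, and roads that put no price on the variables of
  other populations. We do so in such a way that:
  \begin{enumerate}[label=(\alph*)]
  \item at an equilibrium where the variables $u^i_q$ of all earlier
    blocks vanish, also $u^i_B=0$ for all $i$;
  \item some feasible choice of the variables of $B$ has $u^i_B=\one$
    for all but $O(1)$ indices $i$;
  \item the added roads cost $O(m)$ to each population, in every
    state.
  \end{enumerate}
  Here $u^i_B=(u^i_p)_{p\in B}$, and the constants do not depend on
  $m$. By~(a) and induction on the blocks, all equilibria have
  $C\ge LX$. By~(b) and~(c), some state has $C\le LY+O(m)\one$.
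  Dividing all costs by $L$ and taking $m$ large then completes the
  proof.

  In the situation of~(a), we have $F_p(u^i)=F_p(u^i_B)$ for $p\in B$.
  From now on we fix $B$, write $u^i$ for $u^i_B$, and regard $F$ as a
  map from $[0,1]^B$ to $\R^B$. We denote the $\ell^1$ norm by
  $|\cdot|$. There are three cases.

  \medskip\noindent\textbf{Case 1: $B$ is reciprocal.} Let
  $\epsilon'=\epsilon\min_pw_p$. Choose $\delta>0$ so that each
  $\partial_p\Phi_B$ varies by at most $\epsilon'/2$ on any cube of
  side $\delta$. Put $u^0=0$, add no roads, and impose
  \[
    0\le u^i_p-u^{i-1}_p\le\delta\qquad
    \text{for $p\in B$ and $1\le i\le L$.}
  \]
  The choice $u^i_p=\min\{1,i\delta\}$ gives~(b), and~(c) is trivial.

  For~(a), note that $p$ may replace $(u^1_p,\dots,u^L_p)$ by the
  shifted sequence $(u^0_p,\dots,u^{L-1}_p)$. Multiply the
  corresponding inequality~\eqref{eq:VIprice} by $w_p$ and sum over
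  $p$. This gives
  $\sum_i\nabla\Phi_B(u^i)\cdot(u^i-u^{i-1})\le0$. The sequences are
  monotone, so $\sum_i|u^i-u^{i-1}|=|u^L|$. By~\eqref{eq:slack},
  \[
    \epsilon'|u^L|\le\Phi_B(u^L)
    \le\sum_i\nabla\Phi_B(u^i)\cdot(u^i-u^{i-1})+\frac{\epsilon'}2|u^L|
    \le\frac{\epsilon'}2|u^L| .
  \]
  Hence $u^L=0$, and so all $u^i$ vanish.\claimend

  \medskip\noindent\textbf{Case 2: $B$ is not reciprocal, and all
    principal minors of $DF$ are nonnegative on $[0,1]^B$.} We add
  nothing, so~(b) and~(c) hold. Suppose that at an equilibrium some
  $u^i$ has nonempty support $I$. Then $F_p(u^i)\le0$ for $p\in I$. On
  $[0,1]^I$, the Jacobian of
  $H(v)=(F_p(v)+\epsilon v_p/2)_{p\in I}$ has positive principal
  minors. By~\eqref{eq:slack}, $H(u^i)\le(\epsilon/2)\one\le H(0)$.
  The Gale--Nikaido theorem gives $u^i=0$, a contradiction.\claimend

  \medskip\noindent\textbf{Case 3: $B$ is not reciprocal, and $DF$ has
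    a negative principal minor somewhere.} Now
  Lemma~\ref{lem:realize} is available. We build a sensor that finds
  the first copy with $u^i\ne0$, amplifiers that transmit its address,
  and pointers that force that copy back to $0$.

  Let $M=\epsilon+\max_{p,u}|F_p(u)|$. Choose $\delta\in(0,1]$ so that
  $F(u)\ge(\epsilon/2)\one$ for $|u|\le\delta$. For each ordered pair
  of owners in $B$, fix a \emph{relay}, that is, a device with input
  $a\in[0,1]$ and output $a'\in[0,1]$ whose prices satisfy
  \begin{equation}
    \label{eq:relay}
    |f_a|\le1,\qquad|f_{a'}-(4-8a)|\le1
  \end{equation}
  when its internal variables are at rest. Relays exist by
  Lemma~\ref{lem:realize}; the term $4$ comes from a road with
  constant cost and load $a'$. Let $K$ bound the cost of these
  finitely many relays, for all populations and states. The constants
  $M$, $\delta$ and $K$ do not depend on $m$.

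  \smallskip\emph{Pointers.} Enumerate $\{0,1\}^m$ as
  $\nu(1),\dots,\nu(L)$. Give each $p\in B$ new variables
  $\pi_p\in[0,1]^m$, and impose
  \begin{equation}
    \label{eq:pointer}
    u^i_p\le|\pi_p-\nu(i)|\qquad\text{for }1\le i\le L .
  \end{equation}
  The right hand side is affine on the cube, so these constraints
  define a polytope. When $\pi_p=\nu(i)$, they force $u^i_p=0$ and
  leave all the other copies free. Taking $\pi_p=\nu(1)$ gives~(b).

  \smallskip\emph{Sensor.} Give one population of $B$ new variables
  $\sigma\in S^L$. Set $\gamma=\delta/(2k)$ and
  $g=\gamma^L\delta/2$. By Lemma~\ref{lem:realize}, there is a device
  that puts the price $-\gamma^i\sum_{p\in B}u^i_p$ on each $\sigma_i$
  and the price $0$ on each $u^i_p$, with errors at most $g/8$.
  Multiply all its costs by $s>0$. This multiplies its prices by $s$
  and does not change which internal variables are at rest. Take $s$
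  so small that $sg/8<\epsilon/2$ and that the device costs at most
  $1$ in every state.

  \smallskip\emph{Amplifiers.} Choose $n$ with
  $kmM\,2^{1-n}\le sg/8$. For each $p\in B$ and each
  $l\in\{1,\dots,m\}$, form the chain
  \[
    a_0=\sum_i\sigma_i\,\nu(i)_l,\qquad a_1,\dots,a_{n-1},\qquad
    a_n=\pi_{pl},
  \]
  where $a_1,\dots,a_{n-1}\in[0,1]$ are new free variables owned by
  $p$. For $j=1,\dots,n$, insert a relay with input $a_{j-1}$, output
  $a_j$, and costs multiplied by $M2^{j-n}$. In the first relay, the
  expression for $a_0$ is substituted in the loads. By the chain rule
  and the choice of $n$, all the chains together change the price of
  any $\sigma_i$ by at most $sg/8$. However large $n$ is, a chain
  costs at most $2MK$. The added roads thus cost at most $1+2kmMK$,
  which gives~(c).

  \smallskip We now prove~(a). At an equilibrium, the price of $u^i_p$
  differs from $F_p(u^i)$ by less than $\epsilon/2$. It is therefore
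  at most $M$ in absolute value, and it is positive if
  $|u^i|\le\delta$. Lowering $u^i_p$ to $0$ is always feasible. Hence,
  for each $i$, either $u^i=0$ or $|u^i|>\delta$.

  Suppose that some $u^i$ is nonzero, and take the first such $i$.
  Then $\gamma^i|u^i|>\gamma^i\delta$, whereas
  $\gamma^{i'}|u^{i'}|\le\gamma^{i+1}k=\gamma^i\delta/2$ for all
  $i'\ne i$. The price of each $\sigma_{i'}$, including $\sigma_i$, is
  within $sg/4$ of $-s\gamma^{i'}|u^{i'}|$. Since
  $\gamma^i\delta/2\ge g$, the price of $\sigma_i$ is strictly the
  smallest. Thus $\sigma=e_i$, and $a_0=\nu(i)_l$ in every chain.

  Let $1\le j<n$. If $a_{j-1}=0$, then by~\eqref{eq:relay} the price
  of $a_j$ is at least $3M2^{j-n}-M2^{j+1-n}>0$, so $a_j=0$. In the
  same way, $a_{j-1}=1$ implies $a_j=1$. Hence $a_{n-1}=\nu(i)_l$. The
  price of $\pi_{pl}$ is then at least $3M$ if $\nu(i)_l=0$, and at
  most $-3M$ if $\nu(i)_l=1$.

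  Population $p$ may move $\pi_p$ to $\nu(i)$ and $u^i_p$ to $0$,
  leaving its other variables unchanged. By~\eqref{eq:VIprice}
  and~\eqref{eq:pointer},
  \[
    0\le-3M\,|\pi_p-\nu(i)|+Mu^i_p\le-2Mu^i_p .
  \]
  So $u^i_p=0$ for every $p\in B$, contrary to the choice of $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
  For a block $B=\{p\}$, the derivative $\partial_pF_p$ is a sum of
  terms $(y_{jp}-x_{jp})^2\,\partial_pc_{jp}\ge0$. Hence $\Phi_B$ is
  convex, and~\ref{T1} implies $\Phi_B\ge0$. If there are no other
  reciprocal blocks, then~\ref{T1} implies~\ref{T2}, and
  Theorem~\ref{thm:main} gives $\cB=\cS=\cA$. For $k=2$, the only
  possible block with two populations is $\{1,2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
  We treat $\cS$; the argument for $\cA$ is the same, with an
  arbitrary equilibrium in place of the selected one. Tests can be
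  concatenated, and their costs can be multiplied by a positive
  number. These operations act linearly on $X$, $Y$, $F$ and $\Phi_B$.
  By Theorem~\ref{thm:main}, $\cS$ is an open convex cone.

  Let $(U,V)\in\cS$ with $U\ge0$. Then $V>0$, so $W(V)>0$. If an
  equilibrium of the corresponding network satisfies~\eqref{eq:price},
  then $W(U)\le\rho\,W(V)$. This proves that $\PoS_W$ is at least the
  supremum in~\eqref{eq:sup}. Conversely, in any network take the
  equilibrium $\theta^*$ selected in Lemma~\ref{lem:nec}, and any
  state $\theta$. Appending $(\epsilon\one,\one,\one)$ to their test
  shows that $(C(\theta^*),C(\theta)+2\epsilon\one)\in\cS$. Letting
  $\epsilon\to0$ gives the reverse inequality.

  The test $(\one,\one,\one)$ shows that $\rho_\cS\ge1$,
  and~\eqref{eq:sup} gives $\PoS_W\ge\rho_\cS$ for all $W$. If
  $\rho_\cS=+\infty$ we are done. Otherwise, being open, $\cS$ does
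  not meet the subspace $\{(\rho_\cS V,V)\colon V\in\R^k\}$. So some
  linear functional vanishes on this subspace and is negative on
  $\cS$. It has the form $\omega\cdot(U-\rho_\cS V)$ with
  $\omega\ne0$. Each component of $U$ can be lowered at will without
  leaving $\cS$, hence $\omega\ge0$. For $W(C)=\omega\cdot C$,
  formula~\eqref{eq:sup} gives $\PoS_W\le\rho_\cS$.
\end{proof}

\section{Conclusions}

In the model considered here, choosing among equilibria can improve
the worst case guarantee only if some group of interacting populations
obeys the exact identity~\eqref{eq:rec}. When it does, minimizing
potentials already gives all the improvement available.

Three questions remain. The networks for the worst equilibrium offer
each population only parallel routes, but those for the best
equilibrium rely on prescribed route lists. We do not know whether
$\cS$ is unchanged when every path must be allowed. Costs that take
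the value $+\infty$, which the existence theorem of~\cite{CGM} admits,
are not covered. Finally, our networks are very large. It would be
useful to know how large a network must be before a given small
failure of reciprocity affects its best equilibrium.

\appendix

\section{Appendix: A Realization Result}

Fix a block $B$. Let $\mathcal J$ be the set of matrices
$J=(\partial_qc_p(\eta))_{p,q\in B}$, with $c$ admissible and
$\eta\in\R_+^k$, where the index $p$ is owned by population $p$.

\begin{lemma}
  \label{lem:rules}
  Realizable matrices obey the following rules.
  \begin{enumerate}[label={\bf(R\arabic*)}]
  \item\label{R1} For fixed owners, they form a closed convex cone.
  \item\label{R2} If $A$ is realizable, so is $D^\intercal AD$, for
    any rectangular matrix $D$ such that $D_{ij}=0$ whenever $i$ and
    $j$ have different owners.
  \item\label{R3} If $A$ is realizable and $A_{nn}>0$, so is the Schur
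    complement $(A_{ij}-A_{in}A_{nj}/A_{nn})_{i,j<n}$.
  \item\label{R4} All matrices in $\mathcal J$, and all diagonal
    matrices with nonnegative entries, are realizable.
  \end{enumerate}
\end{lemma}

\begin{proof}
  For~\ref{R1}, take unions of devices with disjoint internal
  variables, and multiply costs by constants. Closedness is built into
  the definition. For~\ref{R2}, substitute $z=Dz'$ in the loads of a
  device with a large enough range. The vector of prices is then
  multiplied by $D^\intercal$. In particular, we may rescale
  variables, pass to principal submatrices, and add zero rows and
  columns.

  For~\ref{R3}, let $z_n^\circ=-\sum_{j<n}A_{nj}z_j/A_{nn}$. Choose
  $R'\ge R$ with $|z_n^\circ|\le R'$ on $[-R,R]^{n-1}$. Take a device
  for $A$ with range $R'$ and error $\epsilon$, and make
  $z_n\in[-R',R']$ internal. Its price is within $\epsilon$ of
  $A_{nn}(z_n-z_n^\circ)$. If $z_n>z_n^\circ+\epsilon/A_{nn}$, this
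  price is positive while $z_n>-R'$, so $z_n$ is not at rest. The
  opposite case is symmetric. Thus
  $|z_n-z_n^\circ|\le\epsilon/A_{nn}$ at rest, and the remaining
  prices are those of the Schur complement, up to $O(\epsilon)$.

  For~\ref{R4}, by closedness we may assume $\eta>0$. For small $t>0$,
  take a road with cost $t^{-2}c$ and load $\eta+tz$, where $z\in\R^B$
  is extended by zero. It puts on $z_p$ the price
  \[
    t^{-1}c_p(\eta+tz)=t^{-1}c_p(\eta)+(Jz)_p+o(1),
  \]
  uniformly on $[-R,R]^B$ as $t\to0$. The first term is canceled by a
  road with constant cost $t^{-1}c(\eta)$ and loads $R-z_p$. Finally,
  by~\ref{L2}, for each $p\in B$ some $J\in\mathcal J$ has $J_{pp}>0$.
  Rules~\ref{R1} and~\ref{R2} then give the diagonal matrices.
\end{proof}

We refer to~\ref{R3} as \emph{eliminating} $z_n$, and to $A_{nn}$ as
the pivot.

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
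  Write $p\Rightarrow q$ if the matrix
  $E=\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$ is
  realizable with owners $(p,q)$. By~\ref{R2}, all its real multiples
  are then realizable. By~\ref{R1} and~\ref{R2}, it suffices to show
  that $p\Rightarrow q$ for all $p,q\in B$.

  \medskip\noindent\textbf{Claim 1: For some $o\in B$, every symmetric
    matrix whose indices are all owned by $o$ is realizable.}

  The matrix $(\partial_qF_p(u))_{p,q\in B}$ equals $\sum_jD_jJ_jD_j$,
  where $J_j\in\mathcal J$ and $D_j$ is diagonal with entries
  $y_{jp}-x_{jp}$. So it is realizable. Adding a small positive
  multiple of the identity, we get a realizable matrix with a negative
  principal minor and no vanishing one. Pass to a smallest principal
  submatrix with negative determinant. All its proper principal minors
  are positive. Hence we can eliminate all its variables but one, the
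  pivots being ratios of such minors. What is left is a negative
  $1\times1$ matrix, with some owner $o$. By~\ref{R2} and~\ref{R4},
  both $vv^\intercal$ and $-vv^\intercal$ are realizable with owner
  $o$, for every vector $v$. Every symmetric matrix is a sum of such
  terms.\claimend

  \medskip\noindent\textbf{Claim 2: $o\Rightarrow o$.}

  A \emph{walk} is a sequence $q_0,\dots,q_r$ in $B$, with consecutive
  terms distinct, together with matrices
  $J^1,\dots,J^r\in\mathcal J$. Set
  \[
    \alpha=\prod_{i=1}^rJ^i_{q_iq_{i-1}},\qquad
    \beta=\prod_{i=1}^rJ^i_{q_{i-1}q_i}.
  \]
  We first show that $\alpha\ne\beta$ for some walk from $o$ to $o$.
  The argument is that of Kolmogorov's criterion for reversible Markov
  chains. Suppose that $\alpha=\beta$ for all such walks. As $B$ is
  strongly connected, for each $q\in B$ we can fix a walk from $o$ to
  $q$ whose products $\alpha_q,\beta_q$ satisfy $\alpha_q>0$.
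  Returning to $o$ along a walk with positive $\alpha$ shows that
  $\beta_q>0$ too. Given $p\ne q$ and $J\in\mathcal J$, follow the
  fixed walk to $q$, step to $p$ with the matrix $J$, and follow the
  fixed walk to $p$ backwards. This gives
  $\alpha_qJ_{pq}\beta_p=\beta_qJ_{qp}\alpha_p$. So~\eqref{eq:rec}
  holds with $w_p=\beta_p/\alpha_p$, contrary to the hypothesis.

  Take a walk from $o$ to $o$ with $\alpha\ne\beta$, and variables
  $z_0,\dots,z_r$ owned by $q_0,\dots,q_r$. For each $i$, place on
  $(z_{i-1},z_i)$ the principal submatrix of $J^i$ with indices
  $q_{i-1},q_i$. Sum these matrices, and add a large constant to the
  diagonal entries $1,\dots,r-1$. The result is realizable and
  tridiagonal, and $z_1,\dots,z_{r-1}$ can be eliminated with positive
  pivots. Let $\Delta$ be the product of the pivots. We are left with
  a $2\times2$ matrix with owners $(o,o)$ and off-diagonal entries
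  $(-1)^{r-1}\alpha/\Delta$ and $(-1)^{r-1}\beta/\Delta$. By Claim~1,
  we may add to it a symmetric matrix so as to obtain a nonzero
  multiple of $E$.\claimend

  \medskip\noindent\textbf{Claim 3: Let $p\Rightarrow q$ and $r\in B$.
    If $q\to r$, then $p\Rightarrow r$. If $r\to p$, then
    $r\Rightarrow q$.}

  Let $K,t>0$. In the first case choose $J\in\mathcal J$ with
  $J_{rq}>0$. By Lemma~\ref{lem:rules} and $p\Rightarrow q$, the
  following prices are realizable on variables owned by $(p,q,r)$:
  \[
    f_1=0,\qquad
    f_2=K(z_2-z_1)+t^2J_{qq}z_2+J_{qr}z_3,\qquad
    f_3=J_{rq}z_2+t^{-2}J_{rr}z_3 .
  \]
  Eliminate $z_2$, let $K\to+\infty$, and then let $t\to+\infty$. The
  limit is $J_{rq}E$, with owners $(p,r)$.

  In the second case choose $J\in\mathcal J$ with $J_{pr}>0$. On
  variables owned by $(r,p,q)$, use the prices
  \[
    f_1=t^{-2}J_{rr}z_1+J_{rp}z_2,\qquad
    f_2=J_{pr}z_1+(t^2J_{pp}+K)z_2,\qquad
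    f_3=-Kz_2 .
  \]
  The same elimination and limits give $J_{pr}E$, with owners
  $(r,q)$.\claimend

  \medskip Since $B$ is strongly connected, Claims~2 and~3 give
  $p\Rightarrow q$ for all $p,q\in B$.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{ADKTWR} E.~Anshelevich, A.~Dasgupta, J.~Kleinberg,
  \'E.~Tardos, T.~Wexler, and T.~Roughgarden. The price of stability
  for network design with fair cost allocation. \emph{SIAM J.
    Comput.}, 38:1602--1623, 2008.

\bibitem{Braess} D.~Braess. \"Uber ein Paradoxon aus der
  Verkehrsplanung. \emph{Unternehmensforschung}, 12:258--268, 1968.

\bibitem{CPM19} R.~Chandan, D.~Paccagnan, and J.~R. Marden. When
  smoothness is not enough: toward exact quantification and
  optimization of the price of anarchy. arXiv:1911.07823.

\bibitem{CPM21} R.~Chandan, D.~Paccagnan, and J.~R. Marden. The
  unintended consequences of minimizing the price of anarchy in
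  congestion games. arXiv:2107.06331.

\bibitem{ChauSim} C.~K. Chau and K.~M. Sim. The price of anarchy for
  non-atomic congestion games with symmetric cost maps and elastic
  demands. \emph{Oper. Res. Lett.}, 31:327--334, 2003.

\bibitem{CG} G.~Christodoulou and M.~Gairing. Price of stability in
  polynomial congestion games. \emph{ACM Trans. Econ. Comput.}, 4(2),
  2016.

\bibitem{CGGS} G.~Christodoulou, M.~Gairing, Y.~Giannakopoulos, and
  P.~G. Spirakis. The price of stability of weighted congestion games.
  \emph{SIAM J. Comput.}, 48:1544--1582, 2019.

\bibitem{CGM} R.~M. Colombo, L.~Giuzzi, and F.~Marcellini. Nash
  equilibria in traffic networks with multiple populations and
  origins--destinations. arXiv:2411.12416.

\bibitem{CSS04} J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses.
  Selfish routing in capacitated networks. \emph{Math. Oper. Res.},
  29:961--976, 2004.

\bibitem{CSS08} J.~R. Correa, A.~S. Schulz, and N.~E. Stier-Moses. A
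  geometric approach to the price of anarchy in nonatomic congestion
  games. \emph{Games Econom. Behav.}, 64:457--469, 2008.

\bibitem{Dafermos} S.~C. Dafermos. The traffic assignment problem for
  multiclass-user transportation networks. \emph{Transportation Sci.},
  6:73--87, 1972.

\bibitem{DGP} C.~Daskalakis, P.~W. Goldberg, and C.~H. Papadimitriou.
  The complexity of computing a Nash equilibrium. \emph{SIAM J.
    Comput.}, 39:195--259, 2009.

\bibitem{FKBJ} F.~Farokhi, W.~Krichene, A.~M. Bayen, and K.~H.
  Johansson. A necessary and sufficient condition for the existence of
  potential functions for heterogeneous routing games.
  arXiv:1312.1075.

\bibitem{GN} D.~Gale and H.~Nikaido. The Jacobian matrix and global
  univalence of mappings. \emph{Math. Ann.}, 159:81--93, 1965.

\bibitem{KapoorShin} S.~Kapoor and J.~Shin. Price of anarchy with
  heterogeneous latency functions. arXiv:1407.2991.

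\bibitem{LCP} D.~A. Lazar, S.~Coogan, and R.~Pedarsani. Routing for
  traffic networks with mixed autonomy. \emph{IEEE Trans. Automat.
    Control}, 66:2664--2676, 2021.

\bibitem{Perakis} G.~Perakis. The ``price of anarchy'' under nonlinear
  and asymmetric costs. \emph{Math. Oper. Res.}, 32:614--628, 2007.

\bibitem{R03} T.~Roughgarden. The price of anarchy is independent of
  the network topology. \emph{J. Comput. System Sci.}, 67:341--364,
  2003.

\bibitem{R15} T.~Roughgarden. Intrinsic robustness of the price of
  anarchy. \emph{J. ACM}, 62(5), 2015.

\bibitem{RT02} T.~Roughgarden and \'E.~Tardos. How bad is selfish
  routing? \emph{J. ACM}, 49:236--259, 2002.

\bibitem{RT04} T.~Roughgarden and \'E.~Tardos. Bounding the
  inefficiency of equilibria in nonatomic congestion games.
  \emph{Games Econom. Behav.}, 47:389--403, 2004.

\bibitem{Shilov} I.~Shilov, M.~He, H.~H. Nax, E.~Frazzoli, G.~Zardini,
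  and S.~Bolognani. Invariant price of anarchy: a metric for welfarist
  traffic control. arXiv:2512.05843.

\bibitem{Smith} M.~J. Smith. The existence, uniqueness and stability
  of traffic equilibria. \emph{Transportation Res. Part B},
  13:295--304, 1979.

\bibitem{YJNP} A.~Yedla, Y.-Y. Jian, P.~S. Nguyen, and H.~D. Pfister.
  A simple proof of Maxwell saturation for coupled scalar recursions.
  \emph{IEEE Trans. Inform. Theory}, 60:6943--6965, 2014.

\end{thebibliography}
}

\end{document}
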